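# The Memory Cost of a Dense Inverse Hessian in Online Inference for High-dimensional Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive debiased lasso gives a root-$n$ confidence interval for one coefficient of a generalized linear model in one pass, storing $\mathcal O(p)$ numbers. It assumes an $s_0$-sparse coefficient vector and an $s_1$-sparse inverse Hessian. Offline, the second assumption is dispensable. We ask whether it matters for memory. For a class of designs that includes the usual Gaussian Toeplitz ones, and for all $s_0\le s_1$ with $s_0\ll\sqrt n$, we show that

$$\frac pn\Big\{\sqrt{s_0n}+\min(s_1,s_0^2)\Big\}$$

bits suffice, up to logarithmic factors. For logistic regression with $p\ge n^6$, every one-pass algorithm needs this many. Thus sparsity of the inverse Hessian saves no memory below $s_0=n^{1/3}$ and saves a polynomial factor above it. Near $s_0=\sqrt n$ it makes the difference between $pn^{-1/4}$ bits and $p$ bits.

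## 1 Introduction

An online inference procedure must decide what to keep from each observation before seeing the next. Early debiasing methods for streams retain the raw data (Chen et al., 2020) or a $p\times p$ matrix (Luo et al., 2023). The adaptive debiased lasso (ADL) of Han et al. (2024) reduces this to $\mathcal O(p)$ numbers in generalized linear models (GLMs). Like van de Geer et al. (2014), it assumes that the columns of the inverse Hessian are sparse.

With all the data at hand, that assumption can be dropped when $s_0\ll\sqrt n$ (Javanmard and Montanari, 2014; Cai, Guo and Ma, 2023). Sample size therefore does not distinguish a sparse inverse Hessian from a dense one in this range, but memory might. Memory and communication lower bounds are available for sparse estimation (Steinhardt and Duchi, 2015; Braverman et al., 2016) and for detecting planted structure (Shamir, 2014; Dagan and Shamir, 2018; Garg et al., 2026). They do not settle the matter, because an interval for one named coefficient requires neither estimating the nuisance vector nor locating its support.

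This paper determines how the memory needed for a root-$n$ interval depends on both sparsity levels, throughout the range $s_0\ll\sqrt n$. There are two difficulties. First, with $o(p)$ bits, neither nuisance vector can be estimated accurately enough for ordinary debiasing. Second, in the hard instances an algorithm does find many of the relevant covariates, so a lower bound cannot rest on their staying hidden.

On the methodological side, we iterate on vectors that are never stored, keeping only unbiased sparse samples of them. On the theoretical side, we prove asymptotic normality of the resulting estimator and a matching lower bound. The dependence on $s_1$ comes from *decoys*: covariates that are correlated with the covariate of interest but have coefficient zero. Table 1 summarizes the comparison.

**Table 1.** Storage for inference on one coefficient, ignoring logarithms. The last two rows are upper bounds under Assumptions 1–3 and are tight for logistic regression.

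| Work | Model | Inverse Hessian | Storage |
|---|---|---|---|
| Chen et al. (2020) | linear | sparse | $np$ |
| Luo et al. (2023) | GLM | sparse | $p^2$ |
| Han et al. (2024) | GLM | sparse | $p$ |
| This paper | GLM | $s_1\asymp s_0$ | $p\sqrt{s_0/n}$ |
| This paper | GLM | dense | $p\sqrt{s_0/n}+ps_0^2/n$ |

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $e_j$ for a coordinate vector, and $L=\log p$. The map $\operatorname{soft}_a$ is entrywise soft thresholding at level $a$. Constants $c,C$, and those hidden in $\lesssim$, depend only on the constants in the assumptions.

## 2 Methodology

We observe $n$ independent copies of $(X,Y)$ from a canonical GLM, so that

$$\mathbb E(Y\mid X)=\Phi'(X^\top\beta^*),\qquad \operatorname{Var}(Y\mid X)=\phi\,\Phi''(X^\top\beta^*),$$

with $\phi>0$ fixed. The target is $\beta_j^*$. Put

$$S(\beta)=\mathbb E[X\{Y-\Phi'(X^\top\beta)\}],\qquad H(\beta)=\mathbb E[\Phi''(X^\top\beta)XX^\top],$$

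and write $H=H(\beta^*)$ and $\theta=H^{-1}e_j$.

An *$M$-bit algorithm* keeps one of $2^M$ states between observations. Its updates may be arbitrary, randomized and time dependent. It knows $n,p,j,s_0,s_1$ and the constants in the assumptions, and it reports an interval from its final state.

We use the tuning parameters

$$m=\sqrt{s_0n}+s_1\wedge s_0^2,\qquad m_1=\sqrt{s_0n}+s_0^2,$$

$$\lambda=L^{-10}m^{-1/2},\qquad \varepsilon_z=L^6\big(n^{-1/2}+\lambda/\sqrt{s_0}\big),\qquad \varepsilon_w=L^{-8}m_1^{-1/2},$$

and a small constant step size $\eta$.

### 2.1 Pilot estimation by scanning

To *scan* a list of indices at precision $\iota$, we take $N=\lceil L^8p/(n\lambda^2)\rceil$ indices at a time. We estimate the means attached to them from $CL/\iota^2$ fresh observations, record what is needed, and free the counters. This is the block-by-block strategy of Shamir (2014).

Starting from zero, repeat

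$$\beta\leftarrow\operatorname{soft}_{2\lambda}\{\beta+\eta\widehat S(\beta)\}$$

for $C\log n$ rounds, where $\widehat S$ is a scan at precision $\lambda$. This is iterative thresholding (Daubechies, Defrise and De Mol, 2004). Call the result $\widehat\beta$, and put $\delta=\beta^*-\widehat\beta$.

The Hessian at $\widehat\beta$ is too far from $H$ for our purposes. With $t_0=X^\top\widehat\beta$, we use instead

$$\varpi=\Phi''(t_0)+\frac{\Phi'''(t_0)}{\Phi''(t_0)}\{Y-\Phi'(t_0)\},\qquad H^\sharp=\mathbb E[\varpi XX^\top].$$

Let $\widehat a\ge0$ estimate $\mathbb E\varpi$ at precision $\lambda$. Given a bandwidth $\omega$, obtain $\Sigma_\omega$ from $\Sigma=\mathbb EXX^\top$ by zeroing row $j$, column $j$, and all entries with $|k-l|>\omega$. Set $B=\widehat a\Sigma_\omega$.

### 2.2 Iterates that are not stored

Start from $v^0=\bar v^0=\widetilde v^0=0$. For at most $R=C\log n$ steps, define

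$$v^{t+1}=\operatorname{soft}_{3\varepsilon_{t+1}}\{(\alpha_tI-\eta B)v^t+c^t\},\qquad c^t=f^t-\eta(H^\sharp-B)\widetilde v^t.\tag{1}$$

The choices of $\alpha_t\in\{0,1\}$, $f^t$ and $\varepsilon_t$ are given in Section 2.3. Only the sparse vectors $\widetilde v^t$, constructed next, are stored.

The entry $v_k^t$ depends only on the entries of $B,c^0,\dots,c^{t-1}$ in the window $I_k=\{l:|l-k|\le\omega R\}$. All of these are means of observable quantities. Replace them by averages over a fresh *evaluation block*, at precision $c\varepsilon_t/L^4$, and call the result $\widehat v_k^t$. Put

$$\bar v_k^t=\widehat v_k^t\,\mathbf 1\{|\widehat v_k^t|>2\varepsilon_t/L\}.$$

This defines $\bar v^t_k$ for every $k$, although we compute it for few.

We sample $\bar v^t$ by levels, with Horvitz–Thompson weights, in the manner of Indyk and Woodruff (2005). Let $\lambda_h=2^{-h/2}\lambda$. The levels are $h=0$ and all $h\ge1$ with $\lambda_h\ge\varepsilon_t/L$. Let $A_h$ contain each index independently with probability $2^{-h}$. Let $h(k)$ be the largest level with $|\bar v_k^t|\le\lambda_h$, or $0$ if there is none. Define

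$$\widetilde v_k^t=2^{h(k)}\mathbf 1\{k\in A_{h(k)}\}\,\bar v_k^t.\tag{2}$$

To find the nonzero entries of (2), we scan each $A_h$ before the evaluation block, at precision $\iota_h=c\lambda_h/L^2$. An index $k$ is retained if the estimate of some $|c_l^i|$, with $i<t$ and $l\in I_k$, exceeds $2\iota_h$. Only retained indices are evaluated.

We draw four independent samples (2) of each $\bar v^t$. One enters (1), and three are reserved.

### 2.3 The two nuisance vectors

An *annealed run* with inputs $(f,s,\varepsilon)$ uses $\alpha_t=1$, $f^t=f$ and $\varepsilon_t=\varepsilon\vee(q_1^t/\sqrt s)$. It stops when $\varepsilon_t=\varepsilon$. Here $q_1<1$ is a constant close to one.

**Correction to the pilot.** Perform an annealed run with inputs $(\eta S(\widehat\beta),s_0,\varepsilon_z)$. Let $z$ be its last vector $\bar v^t$, with reserved samples $\widetilde z_1,\widetilde z_2,\widetilde z_3$.

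**Debiasing direction.** Start a new recursion.

1. If $s_1\le m_1$, perform an annealed run with inputs $(\eta e_j,s_1,\varepsilon_w)$, and let $u$ be its last vector $\bar v^t$. Otherwise let $u=0$.
2. With $\varepsilon_t=\varepsilon_w$, take one step with $(\alpha_t,f^t)=(0,\eta e_j)$, followed by $J=C\log n$ steps with $(\alpha_t,f^t)=(1,0)$. Denote the resulting vectors $\bar v^t$ by $u_0,\dots,u_J$.
3. Put $w=u+\sum_{i<J}u_i$. Let $\widetilde w$ be the corresponding sum of reserved samples.

The second step is a thresholded Neumann series, similar to the push method of Andersen, Chung and Lang (2006).

### 2.4 Debiasing, variance and confidence interval

We would like to evaluate the one-step estimator of Zhang and Zhang (2014) at $(\widehat\beta+z,w)$. As in higher-order bias correction (Robins et al., 2008), independent copies give unbiased versions of the Taylor terms. With $t_i=X^\top\widetilde z_i$, let

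$$\psi=(X^\top\widetilde w)\Big\{Y-\Phi'(t_0)-\Phi''(t_0)t_1-\tfrac12\Phi'''(t_0)t_1t_2-\tfrac16\Phi^{(4)}(t_0)t_1t_2t_3\Big\}.$$

Let $\bar\psi$ and $\widehat\tau^2$ be the sample mean and variance of $\psi$ over the remaining $n'$ observations. Define

$$\widehat\beta_{j,\mathrm{de}}=\widehat\beta_j+\widetilde z_{1,j}+\bar\psi,\qquad \widehat\nu_j=\widehat\tau/\sqrt{n'}.$$

We report the normal interval with this center and standard error.

## 3 Theoretical properties

### 3.1 Asymptotic normality and space complexity

**Assumption 1.** $X$ has mean zero. The sub-Gaussian norms of $X$ and $Y$ are at most $C_0$. We have $\Phi''>0$, and $\Phi'',\dots,\Phi^{(5)}$ and $\Phi'''/\Phi''$ are bounded in absolute value by $C_0$.

**Assumption 2.** $\|\beta^*\|\le R_0$, $\|\beta^*\|_0\le s_0$ and $\|\theta\|_0\le s_1$, where $s_0\le s_1\le p$. The eigenvalues of $H(\beta)$ lie in $[1/C_0,C_0]$ whenever $\|\beta\|\le3R_0$.

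**Assumption 3.** For a known $\omega\le C_0L$, we have $0\preceq\Sigma_\omega\preceq C_0I$. With $a=\mathbb E\Phi''(X^\top\beta^*)$,

$$H=a\Sigma_\omega+E+K,\qquad \max_{k,l}|E_{kl}|\le C_0/s_0,\qquad \|K\|_F\le C_0.$$

Assumption 1 covers linear and logistic regression. Assumption 2 allows $s_1=p$. For the logistic link, its eigenvalue condition follows by truncation from sub-Gaussianity and $\Sigma\succeq cI$.

Assumption 3 restricts the dependence among the nuisance covariates. Row and column $j$ are absorbed by $K$, so their correlation with $X_j$ is unrestricted. For Gaussian $X$, Stein's identity shows that $H-a\Sigma$ has rank at most one. The assumption then holds for every bounded $\beta^*$ if $\Sigma$ is well conditioned and the nuisance covariances decay geometrically. This includes the design $\Sigma_{kl}=0.5^{|k-l|}$ used by Han et al. (2024).

**Theorem 3.1.** *Suppose that Assumptions 1–3 hold, $p\ge n^{3/2}$ and $s_0L^{30}=o(\sqrt n)$. The procedure uses one pass and $\mathcal O(L^{32}pm/n)$ bits. Uniformly over the model,*

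$$(\widehat\beta_{j,\mathrm{de}}-\beta_j^*)/\widehat\nu_j\to\mathcal N(0,1)\quad\text{in distribution},\qquad \mathbb P(\widehat\nu_j\le C/\sqrt n)\to1.$$

*If $s_1\le m_1$, then $n\widehat\nu_j^2=\phi(H^{-1})_{jj}+o_{\mathbb P}(1)$.*

The last expression is the usual variance of the debiased lasso. Compared with ADL, the theorem needs no Lipschitz condition on the inverse Hessian and no bound on $s_0s_1$. In exchange, it needs Assumption 3, a smoother link and a known horizon.

### 3.2 A matching lower bound

**Theorem 3.2.** *Consider logistic regression under Assumptions 1–3, with $C_0$ sufficiently large given $R_0$. Suppose that $s_0\to\infty$, $s_0=o(\sqrt n)$ and $p\ge n^6$. Fix $A\ge1$. Suppose that, under every distribution in the model, an $M$-bit algorithm has probability at least $0.9$ of returning an interval that contains $\beta_j^*$ and has length at most $A/\sqrt n$. Then, for a constant $c_A>0$ and all large $n$,*

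$$M\ge c_A\,\frac pn\Big\{\sqrt{s_0n}+s_1\wedge s_0^2\Big\}.$$

In the hard instances, every column of $H^{-1}$ is $s_1$-sparse.

The second term has the following informal explanation. Let $d$ covariates have correlation about $d^{-1/2}$ with $X_j$. Let a multiple of $\sqrt d$ of them have coefficients about $n^{-1/2}$, the rest being decoys. Together they shift $\beta_j^*$ by a multiple of $n^{-1/2}$. No single covariate reveals whether it is a decoy, so a constant fraction of all $d$ must be found. That means watching a constant fraction of the $p$ covariates for about $d$ observations each.

**Corollary 3.3.** *Under the conditions of both theorems, the least memory for a uniformly valid root-$n$ interval is $pm/n$, up to a power of $\log p$. In particular, let $s_0=n^\kappa$ with $0<\kappa<1/2$. Passing from $s_1=s_0$ to $s_1=p$ multiplies the required memory by $n^{(3\kappa-1)_+/2}$, up to such factors.*

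## 4 Conclusion

A dense inverse Hessian leaves the root-$n$ rate unchanged, but it raises the memory requirement once $s_0$ exceeds $n^{1/3}$. Near $s_0=\sqrt n$, the linear storage of ADL is optimal up to logarithms without inverse-Hessian sparsity, and is larger than necessary by about $n^{1/4}$ with it.

Several questions remain. The lower bound extends automatically to larger design classes, but we have not proved that it is attained without Assumption 3. We have not optimized the condition $p\ge n^6$. The logarithmic factors are large, and the procedure has not been tested numerically.

## Supplementary material

### A Proof of Theorem 3.1

Take $\eta=1/(2C_0^2)$, $q=1-\eta/C_0$ and $q_1=(1+q)/2$. Truncate $\widehat a$ to $[0,C_0]$. Then $\|I-\eta H\|\le q$ and $\|\alpha_tI-\eta B\|\le1$.

While the stored vectors have bounded norm, every scanned or evaluated summand is a bounded sum of products of at most three sub-Gaussian variables. Truncation at $CL^{3/2}$ and Bernstein's inequality show that all stated precisions hold simultaneously with probability $1-o(1)$.

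Each operation is allotted a fixed segment of the stream, and the algorithm aborts if it exceeds its time or space allowance. Summands are clipped at $\pm p$, and numbers are rounded to multiples of $p^{-3}$. These errors are below all our tolerances, and the weights in (2) are exact. A word therefore takes $\mathcal O(L)$ bits.

#### A.1 Shrinkage and the pilot

Call $x$ an *$\varepsilon$-shrinkage* of $y$ if $|x_k|\le(|y_k|-\varepsilon)_+$ and $|x_k-y_k|\le5\varepsilon$ for all $k$. For any $s$-sparse $x^*$, treating its support and the complement separately gives

$$\|x-x^*\|\le\|y-x^*\|+5\sqrt s\,\varepsilon,\qquad \|x\|_0\le s+\|y-x^*\|^2/\varepsilon^2.\tag{3}$$

Each pilot iterate is a $\lambda$-shrinkage of $\beta+\eta S(\beta)$. On the ball of radius $3R_0$, this map contracts the distance to $\beta^*$ by the factor $q$. By (3), the iterates stay in that ball and have $\mathcal O(\lambda^{-2})$ nonzero entries. At the end,

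$$\|\delta\|\lesssim\sqrt{s_0}\,\lambda,\qquad \|\delta\|_0\lesssim s_0.$$

Taylor's formula gives $\mathbb E(\varpi\mid X)=\Phi''(X^\top\beta^*)+\mathcal O\{(X^\top\delta)^2\}$. Expanding $S$ in the same way, we obtain

$$\|H^\sharp-H\|+\|S(\widehat\beta)-H\delta\|\lesssim s_0\lambda^2,\qquad |\widehat a-a|\lesssim\lambda+s_0\lambda^2.\tag{4}$$

Put $\zeta=L\lambda+s_0\lambda^2$. Since $\lambda\le L^{-10}(s_0n)^{-1/4}$ and $s_0\le\sqrt n$,

$$\zeta=o\{\sqrt{s_0}\,(\varepsilon_z\wedge\varepsilon_w)\}.\tag{5}$$

#### A.2 Implementation of a step

Suppose that the earlier samples have bounded norm, so that $\|c^i\|\lesssim1$. This is verified inductively below.

Running (1) on the principal submatrix indexed by $I_k$ leaves its $k$th entry unchanged. Since the update is nonexpansive, the restricted iterates have norm $\mathcal O(L)$, and

$$|v_k^t|\le\sum_{i<t}\|c^i_{I_k}\|\lesssim L^2\max_{i<t,\ l\in I_k}|c_l^i|.\tag{6}$$

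Entrywise errors $\iota$ in $B$ and $c^i$ perturb each restricted step by $\mathcal O(L^2\iota)$, and the result by $\mathcal O(L^3\iota)$. Hence

$$\|\widehat v^t-v^t\|_\infty\le\varepsilon_t/L,\qquad \|\bar v^t-v^t\|_\infty\le3\varepsilon_t/L,\qquad \operatorname{supp}\bar v^t\subseteq\operatorname{supp}v^t.\tag{7}$$

If $\bar v_k^t\ne0$, then $|v_k^t|\ge|\bar v_k^t|/2>\lambda_{h(k)}/3$. By (6), the scan retains $k$ whenever $k\in A_{h(k)}$, provided the constant in $\iota_h$ is small. The algorithm thus computes (2) exactly.

Every retained index has an entry $|c_l^i|\ge\iota_h$ in its window. There are at most $CL^9/(\lambda\wedge\varepsilon_t)^2\le n$ such indices. Each scanned or evaluated index needs $\mathcal O(L^3)$ counters. The total space is therefore $\mathcal O(L^4N)=\mathcal O(L^{32}pm/n)$ bits.

With high probability, scanning $A_h$ takes $\mathcal O\{(2^{-h}p/N+1)L^5/\lambda_h^2\}$ observations. Evaluation takes $\mathcal O(L^9/\varepsilon_t^2)$. Summing over levels and steps, and including the pilot,

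$$n-n'\lesssim\frac{L^7p}{N\lambda^2}+\frac{L^{10}}{(\lambda\wedge\varepsilon_z\wedge\varepsilon_w)^2}=o(n).$$

Given $\bar v^t$, the vector $\xi=\widetilde v^t-\bar v^t$ has independent centered entries and vanishes off $\operatorname{supp}\bar v^t$. Moreover,

$$\operatorname{Var}\xi_k\le\lambda^2,\qquad |\xi_k|\le L\lambda^2/\varepsilon_t,\qquad \xi=0\ \text{ if }\lambda\le2\varepsilon_t/L.\tag{8}$$

#### A.3 Accuracy of the recursions

**Lemma A.1.** *Suppose that $\|\bar v^t\|\lesssim1$. Suppose also that $\|\bar v^t\|_0\lesssim s_0$ in the recursion for $z$, and that $\|\bar v^t\|_0\lesssim s_1$ in the recursion for $w$ when $s_1\le m_1$. With conditional probability $1-\mathcal O(L^{-2})$, we have $\|\widetilde v^t\|\lesssim1$, and $\bar v^{t+1}$ is an $\varepsilon_{t+1}$-shrinkage of*

$$y=(\alpha_tI-\eta H)\bar v^t+f^t+g,\qquad \|g\|\lesssim\zeta.$$

*Proof.* The argument of the threshold in (1) equals

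$$y+(\alpha_tI-\eta B)(v^t-\bar v^t)-\eta E\xi,\tag{9}$$

where

$$g=-\eta K\xi-\eta(H^\sharp-H)\widetilde v^t+\eta(\widehat a-a)\Sigma_\omega\xi.$$

In the recursion for $w$, (8) shows that $\xi=0$ unless $m<m_1/(4L^2)$. In that case $s_1\le m$ and $m_1\le2s_0^2$, so $\varepsilon_w\gtrsim L^{-8}/s_0$.

In both recursions, therefore, $\xi$ has support size $s'\lesssim m$. Markov's inequality gives $\|\xi\|\le1$ and $\|K\xi\|\le L\lambda$ with the stated probability. Together with (4), this bounds $g$.

The second term of (9) has supremum norm at most $3\sqrt{2\omega+1}\,\varepsilon_t/L=o(\varepsilon_{t+1})$. For the third, Bernstein's inequality and a union bound give

$$\|E\xi\|_\infty\lesssim\frac{\lambda\sqrt{s'L}+L^2\lambda^2/\varepsilon_t}{s_0}.$$

For $z$, this is $o(\varepsilon_z)$, because $s'\lesssim s_0$ and $\varepsilon_z\ge L^6\lambda/\sqrt{s_0}$. For $w$, when $\xi\neq0$, it is $\mathcal O(L^{-19/2}/s_0)=o(\varepsilon_w)$.

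Thus (9) lies within $\varepsilon_{t+1}$ of $y$ in supremum norm. Thresholding at $3\varepsilon_{t+1}$ and applying (7) proves the claim. ∎

There are $\mathcal O(L)$ steps, so the failure probabilities sum to $o(1)$.

Consider an annealed run, with target $x^*=\delta$ or $x^*=\theta$. By (3)–(5),

$$\|\bar v^{t+1}-x^*\|\le q\|\bar v^t-x^*\|+C\sqrt s\,\varepsilon_{t+1}.$$

Since $q<q_1$, induction gives $\|\bar v^t-x^*\|\lesssim\sqrt s\,\varepsilon_t$. Then (3) gives $\|\bar v^t\|_0\lesssim s$, which maintains the hypotheses of the lemma. In particular,

$$\|z-\delta\|\lesssim\sqrt{s_0}\,\varepsilon_z,\qquad \|z\|_0\lesssim s_0.\tag{10}$$

When $s_1\le m_1$, we also have $\|u-\theta\|\lesssim\sqrt{s_1}\,\varepsilon_w=o(1)$.

In the Neumann steps, (3) with $x^*=0$ gives $\|u_i\|\lesssim q^i\|u-\theta\|+\zeta$. When $s_1\le m_1$, it also gives $\|u_i\|_0\lesssim s_1$. The hypotheses again persist. Since $L\zeta\to0$, we obtain $\|w\|\lesssim1$, and $\|w-\theta\|=o(1)$ if $s_1\le m_1$.

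Put $r=e_j-Hw$. Summing the Neumann steps shows that $\eta r-u_J$ is a sum of $J+1$ errors. Each consists of a vector of supremum norm at most $5\varepsilon_w$ and a vector of Euclidean norm $\mathcal O(\zeta)$. By (5),

$$\|r_T\|\lesssim L\sqrt{s_0}\,\varepsilon_w\quad\text{whenever }|T|\lesssim s_0.\tag{11}$$

Taking $T=\{j\}$ shows that $\|w\|\gtrsim1$.

#### A.4 The final estimator

Let $P(\widetilde w,\widetilde z_1,\widetilde z_2,\widetilde z_3)$ be the mean of $\widehat\beta_{j,\mathrm{de}}$ given everything before the last $n'$ observations. It is affine in each argument.

Put $\gamma=L^6\sqrt{s_0}\,\lambda$. Since $\lambda\ge n^{-1/2}$, we have $\|\delta\|+\|z\|\lesssim\gamma$ and $\|\widetilde z_i\|=\mathcal O_{\mathbb P}(\gamma)$. Taylor's formula gives

$$\begin{aligned}P(w,z,z,z)&=\widehat\beta_j+z_j+w^\top S(\widehat\beta+z)+\mathcal O(\gamma^4)\\&=\beta_j^*-r^\top(\delta-z)+\mathcal O(\|\delta-z\|^2+\gamma^4).\end{aligned}$$

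By (10) and (11), this differs from $\beta_j^*$ by

$$\mathcal O(Ls_0\varepsilon_w\varepsilon_z+s_0\varepsilon_z^2+\gamma^4)=o(n^{-1/2}).$$

The reserved samples never enter (1), so they are independent given all the vectors $\bar v^t$. Substitute them one at a time.

- For $\widetilde z_1$, the gradient of $P$ is $r+\mathcal O(\gamma)$, and only its entries on $\operatorname{supp}z$ matter.
- For $\widetilde z_2$ and $\widetilde z_3$, the gradient has norm $\mathcal O_{\mathbb P}(\gamma)$.
- For $\widetilde w$, the gradient also has norm $\mathcal O_{\mathbb P}(\gamma)$. The entries of $\widetilde w$ are independent, with variance $\mathcal O(L\lambda^2)$.

By (8) and (11), the total change is

$$\mathcal O_{\mathbb P}(L\lambda\sqrt{s_0}\,\varepsilon_w+\sqrt L\,\lambda\gamma)=o_{\mathbb P}(n^{-1/2}).$$

Finally, $\mathbb E\|\widetilde w-w\|^2\lesssim Lm\lambda^2\to0$. Hence $\psi$ has conditional variance $\phi\,w^\top Hw+o_{\mathbb P}(1)$, which is bounded away from zero and infinity. Its conditional fourth moment is bounded with probability tending to one. The Berry–Esseen theorem and Chebyshev's inequality for $\widehat\tau^2$ complete the proof. ∎

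### B Proof of Theorem 3.2

#### B.1 The hard instances

We use many weak confounders, as Cai and Guo (2017) do offline. Take $j=1$, $X=(U,V)$ and $Y=(1+Z)/2$, where $U,Z$ are independent uniform signs.

Choose uniformly at random $d\le n$ disjoint groups of $p'=\lfloor(p-1)/d\rfloor$ coordinates of $V$. In each group choose one *active* coordinate uniformly. Independently give it type 2 with probability $x$, and type 1 otherwise. These choices are made once, before the stream begins.

Given $(U,Z)$, the entries of $V$ are independent signs. Inactive entries have mean zero. An active entry of type $\tau$ has mean

$$\mu^{(\tau)}=\tanh(\rho_\tau U+b_\tau Z).$$

All means will be bounded in absolute value by a number $\bar\mu\le1/(2\sqrt d)$.

Bayes' formula shows that $Y$ given $X$ is exactly logistic. An active coordinate of type $\tau$ has coefficient $2b_\tau$ and contributes $-\chi_\tau$ to $\beta_1^*$, where

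$$\chi_\tau=\log\frac{\cosh(\rho_\tau+b_\tau)}{\cosh(\rho_\tau-b_\tau)}\in[\rho_\tau b_\tau,\,2\rho_\tau b_\tau]$$

for small $0\le b_\tau\le\rho_\tau$. We always take $b_1=0$. Thus $\beta_1^*=-N_2\chi_2$, where $N_2\sim\mathrm{Bin}(d,x)$.

We compare $x=x_0-\vartheta$ with $x=x_0+\vartheta$, where $\vartheta=\Lambda/\sqrt d$, in two instances.

| | $d$ | $(\rho_1,b_1)$ | $(\rho_2,b_2)$ | $\rho^2$ | $x_0$ | $\Lambda$ |
|---|---|---|---|---|---|---|
| I | $s_0-1$ | $(0,0)$ | $(\rho,\rho)$ | $A/\sqrt{dn}$ | $1/2$ | $10$ |
| II | $(s_1-1)\wedge\lfloor s_0^2/(4\Lambda)^2\rfloor$ | $(\rho,0)$ | $(\rho,n^{-1/2})$ | $1/(64d)$ | $\vartheta$ | $9A$ |

In both, take $\bar\mu=3\rho$. In instance I, $|N_2-dx|\le5\sqrt d$ with probability at least $0.99$. In instance II, $N_2=0$ under the first hypothesis, and $\Lambda\sqrt d\le N_2\le3\Lambda\sqrt d$ with probability $1-o(1)$ under the second. On these events $\|\beta^*\|_0\le s_0$ and $\|\beta^*\|\to0$. The two ranges of $\beta_1^*$ are more than $A/\sqrt n$ apart.

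The remaining assumptions also hold.

- The conditional mean of $V$ has norm at most $1/2$. Hence $X$ is sub-Gaussian and $\Sigma\succeq cI$.
- Inactive coordinates are independent symmetric signs. Thus $H$ is diagonal outside one block of size $d+1\le s_1$, and so is $H^{-1}$.
- The density $f$ of $X$ relative to the uniform law has second moment at most $(1+\bar\mu^2)^d\le e$. The off-diagonal entries of $H$ are Fourier coefficients of $f\,\Phi''(X^\top\beta^*)$, so Parseval's identity bounds their sum of squares. The diagonal entries equal $a$.
- The off-diagonal part of $\Sigma_\omega$ has Frobenius norm at most $1/4$. With the previous point, this gives Assumption 3 with $E=0$.

A successful algorithm therefore distinguishes the two hypotheses with advantage at least $0.7$. We show that every algorithm has advantage at most

$$C\Lambda\sqrt{n\bar\mu^2M/p}+o(1).\tag{12}$$

Instance I then gives $M\ge c_Ap\sqrt{s_0/n}$, and instance II gives $M\ge c_Ap(s_1\wedge s_0^2)/n$.

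#### B.2 Surrogate likelihood ratios

Condition on the algorithm's random bits and on all $(U_i,Z_i)$. Their law is the same under both hypotheses. The state $W_i$ is now a function of $(W_{i-1},V_i)$, and the means $\mu_i^{(\tau)}$ are fixed. Let $\mathbb P_0$ make all $V_{ik}$ independent uniform signs, independent of the groups.

Introduce an auxiliary third type, with $\mu^{(3)}=\mu^{(1)}$ in instance I and $\mu^{(3)}=2\mu^{(2)}-\mu^{(1)}$ in instance II. The likelihood ratio of coordinate $k$ under type $\tau$ is

$$\mathcal L_k^{(\tau)}=\prod_{i\le n}(1+\mu_i^{(\tau)}V_{ik}).$$

Define

$$\widehat V_{ik}=\mathbb E_0(V_{ik}\mid W_{i-1},W_i,V_{i1},\dots,V_{i,k-1}).$$

The surrogate $F_k^{(\tau)}$ is the same product, with $V_{ik}$ replaced by $\widehat V_{ik}$ as long as $k$ is *alive*. A coordinate dies just after one of its three partial surrogate products leaves $[1/2,2]$. Stopping when a likelihood ratio becomes large follows an idea of Raz (2017). Here dead coordinates continue with their true likelihood factors.

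Put $\ell=n^{3/2}$. Any product of at most $nd$ of these factors is at most $e^\ell$. Write $\langle\cdot\rangle_g$ for the average over group $g$.

**Lemma B.1.** *Uniformly over the groups, subsets $\mathcal G$ of them, types $\tau_g$, and functions $0\le\varphi\le1$,*

$$\mathbb E_0\Big[\varphi(W_n)\prod_{g\in\mathcal G}\langle F^{(\tau_g)}\rangle_g\Big]=\mathbb E_0\Big[\varphi(W_n)\prod_{g\in\mathcal G}\langle\mathcal L^{(\tau_g)}\rangle_g\Big]+o(1).$$

*Proof.* Replace the factors one pair $(i,g)$ at a time, in increasing order of $i$. We prove the estimate for all intermediate products, by induction on $|\mathcal G|$.

At step $(i,g)$, fix the active coordinates of the other groups. All later factors are true likelihood ratios. Integrating out the later observations therefore replaces $\varphi$ by a $[0,1]$-valued function of $W_i$ and the active coordinates. Up to sign, the change at this step is

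$$\mathbb E_0\Big[\Omega\cdot\frac1{p'}\sum_{k\in g}a_k(V_{ik}-\widehat V_{ik})\Big].$$

Here $0\le\Omega\le e^\ell$ collects the other groups' factors through time $i$. The coefficients $a_k$ are determined by the past and $W_i$. They vanish for dead coordinates, so $|a_k|\le2\bar\mu$.

Given the past and $W_i$, the sum is a martingale in $k$. By Azuma's inequality, the average exceeds $y=8\bar\mu\sqrt{\ell/p'}$ in absolute value with probability at most $2e^{-2\ell}$. The change is therefore at most $y\,\mathbb E_0\Omega+Ce^{-\ell}$. No independence from $\Omega$ is needed.

Averaged over the other active coordinates, $\mathbb E_0\Omega$ is the mass of an intermediate product for $\mathcal G\setminus\{g\}$. By induction it is at most $2$. The total change is at most

$$nd(2y+Ce^{-\ell})\lesssim n^{11/4}p^{-1/2}+n^2e^{-\ell}=o(1).\qquad∎$$

**Lemma B.2.** *There is a deterministic $\epsilon=n\bar\mu^2M/p+o(1)$ with the following property. Outside an event of $\mathbb P_0$-probability $Cne^{-2\ell}$, for every group $g$ and type $\tau$,*

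$$\big\langle\mathbf 1_{\rm alive}(F^{(\tau)}-1)^2\big\rangle_g\le C\epsilon,\qquad \big\langle\mathbf 1_{\rm alive}F^{(\tau)}\big\rangle_g\ge1-C\epsilon,$$

*where "alive" refers to the end of the stream.*

*Proof.* By the chain rule,

$$\prod_k(1+\widehat V_{ik}V_{ik})=1/\mathbb P_0(W_i\mid W_{i-1}).$$

This exceeds $2^Me^{2\ell}$ with probability at most $e^{-2\ell}$. Also, $(\sqrt{1+v}+\sqrt{1-v})/2\le e^{-v^2/8}$ for $|v|\le1$. Consequently

$$\prod_k(1+\widehat V_{ik}V_{ik})^{-1/2}e^{\widehat V_{ik}^2/8}$$

has mean at most one given $(W_{i-1},W_i)$. Markov's inequality yields

$$\sum_k\widehat V_{ik}^2\le C(M+\ell)\tag{13}$$

except with probability $2e^{-2\ell}$.

Let $G_{ik}\in[0,3]$ be the partial surrogate product of a given type, frozen at death. Its increment is $a_{ik}\widehat V_{ik}$, where $a_{ik}$ is determined by the past and $|a_{ik}|\le2\bar\mu$.

For any bounded coefficients $a_k$ determined by the past, write $\widehat V=V-(V-\widehat V)$ and apply Azuma's inequality to both parts. This gives

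$$\Big|\frac1{p-1}\sum_ka_k\widehat V_{ik}\Big|\lesssim\sqrt{\ell/p}$$

except with probability $4e^{-2\ell}$.

Apply this to the linear terms in the increments of $G_{ik}$ and $(G_{ik}-1)^2$, and apply (13) to the quadratic terms. Summing over $i$ gives

$$\frac1{p-1}\sum_kG_{nk}=1+o(1),\qquad \frac1{p-1}\sum_k(G_{nk}-1)^2\le C\epsilon.$$

Under $\mathbb P_0$, the groups are independent of these variables. Hoeffding's inequality for sampling without replacement transfers both bounds to every group, with error $C\sqrt{\ell/p'}=o(1)$ and failure probability $Cde^{-2\ell}$.

Every dead coordinate has $|G_{nk}-1|\ge1/2$ for some type. Dead coordinates therefore form at most a fraction $C\epsilon$ of each group, and both claims follow. ∎

#### B.3 Comparing the hypotheses

Put

$$D_g=\big\langle(1-x_0)F^{(1)}+x_0F^{(2)}\big\rangle_g,\qquad \Delta_g=\big\langle F^{(2)}-F^{(1)}\big\rangle_g,$$

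and define

$$Q_\pm=\prod_g(D_g\pm\vartheta\Delta_g),\qquad Q=\prod_gD_g,\qquad Q_{(g)}=Q/D_g.$$

By Lemma B.1, averaged over types, each of $Q_\pm$, $Q$, $Q_{(g)}$ and $Q_{(g)}\langle F^{(\tau)}\rangle_g$ has $\mathbb P_0$-mean $1+o(1)$. The lemma also bounds the algorithm's advantage by $\mathbb E_0|Q_+-Q_-|+o(1)$.

These weights are at most $e^\ell$, so the exceptional event of Lemma B.2 contributes $o(1)$. Subtracting the alive part from the total gives

$$\mathbb E_0\big[Q_{(g)}\langle\mathbf 1_{\rm dead}F^{(\tau)}\rangle_g\big]\le C\epsilon+o(1).\tag{14}$$

Since $|\vartheta\Delta_g|\le D_g$,

$$\sqrt{Q_+Q_-}=Q\prod_g\sqrt{1-\vartheta^2\Delta_g^2/D_g^2}\ \ge\ Q-\vartheta^2\sum_gQ_{(g)}\frac{\Delta_g^2}{D_g}.\tag{15}$$

By the Cauchy–Schwarz inequality,

$$\frac{\Delta_g^2}{D_g}\le\left\langle\frac{(F^{(2)}-F^{(1)})^2}{(1-x_0)F^{(1)}+x_0F^{(2)}}\right\rangle_g.$$

For an alive coordinate, the ratio on the right is at most $C\sum_\tau(F^{(\tau)}-1)^2$.

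For a dead coordinate, it is at most $C\sum_\tau F^{(\tau)}$. This is immediate in instance I, where $x_0=1/2$. In instance II we have $|\mu^{(2)}-\mu^{(1)}|\le n^{-1/2}$, so for $|v|\le1$,

$$\begin{aligned}(1+\mu^{(2)}v)^2&=(1+\mu^{(1)}v)(1+\mu^{(3)}v)+(\mu^{(2)}-\mu^{(1)})^2v^2\\&\le(1+4/n)(1+\mu^{(1)}v)(1+\mu^{(3)}v).\end{aligned}$$

Multiplying over time gives $(F^{(2)})^2\le e^4F^{(1)}F^{(3)}$, which proves the bound in this case.

Lemma B.2 and (14) now give $\mathbb E_0[Q_{(g)}\Delta_g^2/D_g]\le C\epsilon+o(1)$, uniformly in $g$. Since $\vartheta^2d=\Lambda^2$, inequality (15) yields

$$\mathbb E_0(\sqrt{Q_+}-\sqrt{Q_-})^2\le C\Lambda^2\epsilon+o(1).$$

One more application of Cauchy–Schwarz gives (12). ∎
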